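# The Limits of Stein Discrepancies for Biological Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

The KSD-B evaluates a generative sequence model using the likelihood ratios between each observed sequence and its single mutants. We ask whether Stein's method extracts all the evidence these ratios contain. We first show that every Stein identity computable from them is a vector field identity of the kind the KSD-B uses. We then show that Stein identities nonetheless miss evidence. For sequences of length $L$, we construct a test that has level $\alpha$ under every model, and an exponentially large random library of which the test rejects every member. Yet the library satisfies, in expectation, every Stein identity that reads the model within $c\alpha L$ mutations of the data. This is sharp: identities of radius $r$ certify a level $\alpha$ test of one sequence at level $\Theta(\min\{1,\alpha L/r\})$ in the worst case. If the Stein operator may evaluate the model anywhere, then $\Theta(L^2)$ evaluations per sequence are necessary and sufficient to match such a test, which itself uses $O(L)$.

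## 1. Introduction

Generative models of biological sequences often have unknown normalizing constants and are hard to sample. Comparing the likelihood of a sequence with that of a mutant is usually easy. Amin et al. (2023) turn these comparisons into a measure of model fit, the KSD-B. Their central step is to enlarge the test functions of a discrete Stein discrepancy from gradients to arbitrary vector fields on the mutation graph.

This step raises a question. Is anything left? In other words, can the same mutant likelihoods support a valid goodness of fit test that sees what no Stein discrepancy sees?

There are no further identities to find. We prove that any function of the mutant likelihood ratios with mean zero under every model is the Stein operator applied to a local vector field.

However, there are further inequalities. Fix a generic table that assigns an effect size to every mutation. Log likelihood ratios sum to zero around cycles, so the mutations on which a model matches the table form a forest. Few vertices of a finite forest have high degree. Thus a sequence with many matching mutations is rare under *every* model, and observing one is grounds for rejection. Stein identities only balance flows between sequences, and flows balance equally well on an infinite regular tree, where every vertex has high degree.

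We show that this gap is real, and determine its size up to constants in two ways: by how far from the data a Stein discrepancy must look, and by how many likelihoods it must evaluate. The lower bounds hold for all kernels and operators, including those designed with knowledge of the competing test.

Sec. 2 defines Stein statistics and valid tests. Sec. 3 shows that vector fields give every local identity. Sec. 4 establishes the gap in terms of radius, and Sec. 5 in terms of evaluations. Sec. 6 concludes. Proofs are in Appx. B.

**Related Work** Computable Stein discrepancies originate with Gorham & Mackey (2015), Liu et al. (2016) and Chwialkowski et al. (2016). Discrete versions are due to Yang et al. (2018), Hodgkinson et al. (2020), Shi et al. (2022), Baum et al. (2023) and Amin et al. (2023). Guarantees of faithfulness and convergence control, including the general theory of Barp et al. (2024), fix the model and let the discrepancy tend to zero. They do not compare the discrepancy with other tests that use the same information. Stein discrepancies are known to miss the weights of isolated modes (Wenliang & Kanagawa, 2020). The failure in Sec. 4 has a different cause, since the models there are nearly uniform.

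The closest structural results are the description of discrete Stein operators for a fixed model by Yang et al. (2018), and the classification of proper local scoring rules by Dawid et al. (2012). Nagai & Yano (2026) connect scoring rules with Stein operators. Thm. 3.1 adds locality and a uniform norm bound for arbitrary identities. It resembles the construction of local currents for lattice conservation laws (Hattori & Takesue, 1991).

Our proofs adapt several known ideas. Thm. 4.1 treats Stein identities as proofs in the hierarchy of Sherali & Adams (1990), and applies the expansion method for random linear equations (Ben-Sasson & Wigderson, 2001; Grigoriev, 2001; Schoenebeck, 2008). Thm. 4.3 uses a soft version of low diameter decompositions (Linial & Saks, 1993). Thm. 5.1 uses mass transport on a tree (see Aldous & Lyons, 2007). Prop. 5.3 builds on the fact that Markov chains become locally stationary long before they mix (Balasubramanian et al., 2022; Liu et al., 2024), together with the largest-difference gradient of Bobkov et al. (2000). We know of no earlier result separating local Stein identities from valid local tests.

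## 2. Background

**Sequences** Let $\mathcal B$ be an alphabet with $b\ge2$ letters, and let $V$ be the set of sequences of length at most $L$. A *model* is any distribution $p$ on $V$, with zeros allowed. Write $B_r(X)$ for the sequences in $V$ within $r$ substitutions, insertions or deletions of $X$, and set $N[X]=B_1(X)$. Counted with multiplicity, a sequence has at most $3bL$ single mutations.

**The KSD-B** Let $\chi$ be non-negative and non-decreasing, with $\chi(t)=t\chi(1/t)$ and $\chi(0)=0$. The Zanella process (Zanella, 2020) jumps from $X$ to a mutant $Y$ at rate
$$T_{p,X\to Y}=\chi\big(p(Y)/p(X)\big)\cdot\#\{\text{single mutations taking }X\text{ to }Y\}.$$
A vector field is a function $g$ on adjacent pairs with $g(X,Y)=-g(Y,X)$. The Stein operator is $\mathcal T_pg(X)=\sum_YT_{p,X\to Y}\,g(X,Y)$. Detailed balance gives $E_p\mathcal T_pg=0$. For a vector field kernel $k$,
$$\text{KSD-B}_{p,k}(q)=\|E_{X\sim q}F(X;p)\|_k,\qquad F(X;p)=\sum_YT_{p,X\to Y}\,k((X,Y),\cdot).\tag{1}$$

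**Stein Statistics** We keep only two properties of the feature map in Eqn. 1: it is local, and it has mean zero under every model.

**Definition 2.1.** A *statistic of radius $r$* on $n$ sequences is a function $F(X_1,\dots,X_n;p)$ with values in a Hilbert space, defined when all $p(X_i)>0$, that depends on $p$ only through the ratios $p(Y)/p(X_i)$ for $Y\in B_r(X_i)$. It is a *Stein statistic* if $E_{p^{\otimes n}}F=0$ for every model $p$. Unless stated otherwise, $n=1$, and $\|E_qF\|$ is the associated Stein discrepancy.

**Valid and Certified Tests** A *test* $\varphi$ is a statistic with values in $[0,1]$, read as the probability of rejecting. It is *valid at level $\alpha$* if $E_{p^{\otimes n}}\varphi\le\alpha$ for every model $p$. A *mutant test* is a test of radius 1 on one sequence. It reads the same ratios as the KSD-B does at that sequence.

**Definition 2.2.** A test $\varphi$ is *certified at level $\beta$ and radius $r$* if $\varphi\le\beta+F$ for some real Stein statistic $F$ of radius $r$.

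Certified tests are valid. Many tests with finite sample guarantees are certified. A test with size exactly $\beta$ under every model is certified by $F=\varphi-\beta$. This includes the tests of Besag & Clifford (1989), with random tie breaking and bounded run length. So is any test that applies Markov's inequality to a non-negative local statistic of mean one, such as the wealth from betting on Stein statistics (cf. Martinez-Taboada & Ramdas, 2024).

## 3. Vector Fields Give Every Local Identity

In this section we show that the move from scalar fields to vector fields cannot be extended (proof in Appx. B.2).

**Theorem 3.1.** *Let $F$ be a Stein statistic of radius 1, and take $\chi(t)=\min\{t,1\}$. For every model $p$ there is a Hilbert space valued vector field $g_p$ with*
$$F(\cdot\,;p)=\mathcal T_pg_p,\qquad \sup\|g_p\|\le2\sup\|F\|.$$
*The value $g_p(X,Y)$ depends only on the mutant likelihood ratios at the less likely of $X$ and $Y$.*

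Consequently $\|E_qF\|$ is a KSD-B, with the locally computable kernel $\langle g_p(X,Y),g_p(X',Y')\rangle$. The factor 2 does not grow with $L$, and no continuity of $F$ is needed.

## 4. Valid Tests that Stein Identities Cannot Match

In this section we separate valid tests from Stein statistics, even when the latter may read a far larger neighborhood.

**A Library that Passes Every Identity** Our main result is the following (proof in Appx. B.3).

**Theorem 4.1.** *There is a $c>0$, depending only on $b$, with the following property. Let $\alpha\in(0,1)$, $1\le r\le c\alpha L$ and $m=\lceil2^{c\alpha L}\rceil$. There are a mutant test $\varphi$, valid at level $\alpha$, and a jointly random model $p$ and library $X_1,\dots,X_m$ such that:*

*(A) $p$ has support $\mathcal B^L$, and its values there differ by a factor of at most $e$.*

*(B) $\varphi(X_i;p)=1$ for every $i$.*

*(C) $E\,F(X_{i_1},\dots,X_{i_n};p)=0$ for every Stein statistic $F$ of radius $r$ on $n\le m$ sequences and all distinct indices $i_1,\dots,i_n$.*

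The test is fixed before the model and library are drawn. It reads log likelihood ratios only to inverse polynomial precision.

**Corollary 4.2.** *Let $q$ be the empirical distribution of this library.*

*(A) Every Stein statistic of radius $r$ has $E\|E_qF\|^2\le\sup\|F\|^2/m$. For every vector field kernel bounded by 1,*
$$E\,\text{KSD-B}_{p,k}(q)^2\le(\chi(e)\,bL)^2\,2^{-c\alpha L}.$$

*(B) Every test on $n$ sequences that is certified at level $\beta$ and radius $r$ has average power at most $\beta+n^2/(2m)$ against $q$.*

The rate $1/m$ is that of $m$ exact samples from $p$. But $\varphi$ rejects on average at most a fraction $\alpha$ of exact samples, and it rejects all of this library. For fixed $\alpha$, one sequence and its single mutants therefore do what a certified test of radius $c\alpha L$ cannot do without exponentially many sequences. This is compatible with faithfulness of the KSD-B, which only requires the discrepancy to be nonzero.

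**The Size of the Gap** Let $\beta^*(\alpha,L,r)$ be the infimum of the levels $\beta$ at which every mutant test that is valid at level $\alpha$ is certified at radius $r$. The next result shows that the radius in Thm. 4.1 is optimal up to a constant (proof in Appx. B.4).

**Theorem 4.3.** *For all $\alpha\in(0,1)$ and $1\le r\le L$,*
$$\min\{1,\ c\,\alpha L/r\}\le\beta^*(\alpha,L,r)\le\min\{1,\ 900\,b\,\alpha L/r\}.$$

At the radius of the KSD-B, Stein's method can thus lose a factor of order $L$ in the significance level, and no more.

## 5. The Cost of Closing the Gap

A Stein operator might escape Thm. 4.1 by evaluating a few distant sequences. In this section we remove the restriction on radius and count evaluations instead.

We say a Stein statistic *costs $Q$ evaluations* if $F(X;p)$ is the expected output of a randomized algorithm of the following kind. Given $X$, it adaptively requests at most $Q$ exact ratios $p(Y)/p(X)$, for arbitrary $Y\in V$, and returns a vector of norm at most 1. For example, take $\chi(t)=\min\{t,1\}$ and a bounded kernel. Then the feature map in Eqn. 1, divided by a factor $O(L)$, costs $3bL$ evaluations.

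**Lower Bound** We use the table test from the introduction (proof in Appx. B.5).

**Theorem 5.1.** *Fix $\alpha\in(0,1)$. There is a $c'>0$ such that for all large $L$ there are a mutant test $\varphi$, valid at level $\alpha$, and a random pair $(p,q)$ such that:*

*(A) $p(X)\ge e^{-L}$ on the support of $q$, and $E\,E_q\varphi=1-O(1/L)$.*

*(B) Every Stein statistic that costs at most $c'L^2$ evaluations has $E\|E_qF\|\le2^{-c'L}$.*

**Upper Bound** Quadratically many evaluations are enough (proof in Appx. B.6).

**Theorem 5.2.** *Let $\varphi$ be a mutant test that is valid at level $\alpha$. Let $H\ge1$ and $\epsilon\in(0,1)$. There is a real Stein statistic $F$ that costs $O(bLH/\epsilon^3)$ evaluations, such that*
$$\varphi(X;p)\le\alpha+\epsilon+F(X;p)\quad\text{whenever }p(X)\ge e^{-H}.$$

For sequences whose log likelihood is $O(L)$ in absolute value, the cost is $O(L^2)$. On the pair of Thm. 5.1, taking $H=L$ gives $E\,E_qF\ge1-\alpha-\epsilon-o(1)$. The two bounds therefore match.

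The statistic compares $\varphi$ at the start and the end of a short run of the Zanella process. Existing power guarantees for tests based on Markov chains rely on mixing (e.g. Dombowsky et al., 2026). Here no mixing is needed, because of the following fact.

**Proposition 5.3.** *Run the Zanella process with $\chi(t)=\min\{t,1\}$ from any $X$ with $p(X)>0$, for an independent exponential time of mean $t$. Let $X'$ be its endpoint. Every mutant test that is valid at level $\alpha$ satisfies*
$$\sqrt{E\,\varphi(X';p)}\le\sqrt\alpha+\sqrt{\frac{\log(1/p(X))}{t}}.$$

The bound holds however slowly the process mixes. So it is also a warning for sample evaluation: a short run of the sampler nearly passes every valid mutant test.

## 6. Conclusion

Vector fields give all the Stein identities available from single mutants, but these identities do not give all valid tests. Recovering every mutant test requires a radius linear in $L$, and a number of likelihood evaluations quadratic in $L$.

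These are worst case results. The separating tests are built for the proofs, and we do not claim that trained protein models exhibit the gap. Our upper bounds concern tests of one sequence, and Thm. 5.1 concerns Stein statistics on one sequence. It would be useful to know whether tests based on cycles of mutations add power on real data.

## A. Broader Impact Statement

This work is theoretical and reports no experiments. It limits what can be inferred from a small Stein discrepancy when a sequence model or designed library is audited.

## B. Proofs

Section B.1 collects two general lemmas. Section B.2 proves the result of Sec. 3. Sections B.3 and B.4 prove the radius bounds, and Sections B.5 and B.6 prove the evaluation bounds.

### B.1. Notation and Two Lemmas

For nonzero weights $w\ge0$, $F(X;w)$ means $F$ evaluated at the normalization of $w$. Terms multiplied by a zero probability are omitted. For $u:V\to[0,\infty)$, define $u^+(Y)=\max_{X\in N[Y]}u(X)$. Given $p$, let $\prec$ order $V$ by increasing probability, with ties broken by a fixed rule.

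**Lemma B.1.** *If a mutant test $\varphi$ is valid at level $\alpha$, then $E_p[u\varphi]\le\alpha E_pu^+$ for all $p$ and all $u\ge0$.*

*Proof.* For $C\subseteq V$, let $N[C]=\bigcup_{X\in C}N[X]$. Restricting $p$ to $N[C]$ preserves the ratios at every $X\in C$. Validity for the restricted model gives $E_p[1_C\varphi]\le\alpha\,p(N[C])$. Take $C=\{u>t\}$, so that $N[C]=\{u^+>t\}$, and integrate over $t>0$. □

**Lemma B.2.** *Let $W$ and $\Omega\ni0$ be finite sets. For each $U\subseteq W$ with $|U|\le s$, let $\mu_U$ be a distribution on $\Omega^U$, and suppose these are consistent under marginalization. Let $G_i$ be finitely many functions on $\Omega^W$, where $G_i$ depends only on the coordinates in $U_i$ and $|U_i|\le s$. If $\sum_iG_i\equiv0$, then $\sum_iE_{\mu_{U_i}}G_i=0$.*

*Proof.* Let $f^A$ equal $f$ on $A$ and 0 elsewhere. Define
$$G_{i,A}(f)=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}G_i(f^{A'}).$$
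This function depends only on $f|_A$, and vanishes unless $A\subseteq U_i$. Möbius inversion gives $G_i=\sum_AG_{i,A}$, and the hypothesis gives $\sum_iG_{i,A}=0$. By consistency,
$$\sum_iE_{\mu_{U_i}}G_i=\sum_{|A|\le s}E_{\mu_A}\sum_iG_{i,A}=0.\qquad\square$$

### B.2. Vector Field Representation

*Proof of Theorem 3.1.* Put $G_X(w)=w(X)F(X;w)$, with $G_X(w)=0$ when $w(X)=0$. Then $G_X$ depends only on $w|_{N[X]}$, and $\sum_XG_X(w)=0$ for all $w\ge0$.

Build up $p$ one sequence at a time, from least to most likely, and record the changes
$$\Delta(X,Y)=G_X(p1_{\preceq Y})-G_X(p1_{\prec Y}).$$
This is zero unless $Y\in N[X]$, $X\preceq Y$ and $p(X)>0$. Telescoping gives $\sum_Y\Delta(X,Y)=G_X(p)$. The Stein identity for the two truncated models gives $\sum_Y\Delta(Y,X)=0$. Hence
$$p(X)F(X;p)=\sum_{Y\ne X}\big(\Delta(X,Y)-\Delta(Y,X)\big).$$

For adjacent $X,Y$ in the support of $p$, define
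$$g_p(X,Y)=\frac{\Delta(X,Y)-\Delta(Y,X)}{p(X)T_{p,X\to Y}},$$
and set $g_p=0$ on other edges. By detailed balance $g_p$ is a vector field, and $F=\mathcal T_pg_p$.

If $X\prec Y$, the numerator is $\Delta(X,Y)$, which has norm at most $2p(X)\sup\|F\|$. The denominator is $p(X)$ times a positive integer that does not depend on $p$. The quotient depends only on the ratios on $N[X]$. □

### B.3. A Library that Passes Every Identity

We attach linear equations to the mutational effects at each sequence. They will be consistent on every small set of sequences, while no model can satisfy more than a fraction $\alpha$ of them.

Let $W=\mathcal B^L$ and $d=(b-1)L$. Let $\Sigma(X)$ be the set of $d$ substitution mutants of $X\in W$. For $J\subseteq W$, write $\bar J=J\cup\bigcup_{X\in J}\Sigma(X)$.

Choose $c\le1/768$ so small that $(136b/c)^c<43^{1/768}$. Set
$$\kappa=\lceil4e/\alpha\rceil,\qquad K=4\kappa,\qquad j=\lfloor L/(8K)\rfloor,\qquad s=m\,\big(17b/(c\alpha)\big)^{c\alpha L}.$$
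Then $43/\alpha\le K\le48/\alpha$. Since $c\alpha L\ge1$, we have $j\ge\alpha L/768\ge1$ and
$$2s\le\big(136b/(c\alpha)\big)^{c\alpha L}<K^j.\tag{2}$$

An alignment with at most $r$ edits has at most $L+r$ columns, and each edit has at most $3b$ types. Therefore
$$|B_r(X)|\le\sum_{i\le r}\binom{L+r}{i}(3b)^i\le(17bL/r)^r\le s/m.\tag{3}$$

**Lemma B.3 (Expansion).** *If $|J|<K^j$, then $|\bar J|\ge K|J|$.*

*Proof.* Suppose $|\bar J|<K|J|$. Form the bipartite graph that joins each $X\in J$ to its $d$ mutants in a copy of $\bar J$. Repeatedly delete left vertices of degree below $d/2$ and right vertices of degree below $d/(2K)$. This removes fewer than $d|J|$ edges, so a nonempty graph remains.

From a remaining left vertex, count paths of $2j$ steps that change $2j$ distinct positions. At any step, the positions already used exclude at most $2j(b-1)\le d/(4K)$ edges. So there are at least $L/4$ choices at each left vertex and $L/(4K)$ at each right vertex. This gives at least $(L^2/(16K))^j$ paths.

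Every path ends in $J$. Each endpoint is reached by at most $(2j)!\le(L/(4K))^{2j}$ paths. Thus $|J|\ge K^j$. □

**The equations.** Take a prime $P$ between $(4d^4)^8$ and twice that number. For each $X\in W$ we choose a matrix $C_X\in\mathbb F_P^{\kappa\times\Sigma(X)}$ and a vector $a_X\in\mathbb F_P^\kappa$. A function $f:W\to\mathbb F_P$ *satisfies $X$* if
$$C_X\nabla_Xf=a_X,\qquad\text{where }\nabla_Xf=\big(f(Y)-f(X)\big)_{Y\in\Sigma(X)}.$$
For a family $y=(y_X)_{X\in W}$ of vectors in $\mathbb F_P^\kappa$, let $\operatorname{supp}y=\{X:y_X\ne0\}$. Define the linear form $\lambda_y(f)=\sum_Xy_X^\top C_X\nabla_Xf$.

**Lemma B.4.** *The $C_X$ and $a_X$ can be chosen so that:*

*(A) If some $f$ satisfies every $X\in J$, then $|\bar J|\ge\kappa|J|/2$.*

*(B) If $|\operatorname{supp}y|<K^j$, then $\lambda_y$ involves at least $|\operatorname{supp}y|$ of the variables $f(Y)$.*

*Proof.* Choose all entries independently and uniformly. Call $J$ *linked* if it is connected under the relation "Hamming distance at most 2". Distinct linked components of a set have disjoint closures $\bar J$, so it suffices to prove both claims for linked sets. Walking around a spanning tree shows that there are at most $b^Ld^{4t}$ linked sets of size $t$. For such a set, $|\bar J|\ge\max\{L,t\}\ge(L+t)/2$.

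For (A), suppose $|\bar J|<\kappa t/2$. A union bound over $f|_{\bar J}$ shows that $J$ is satisfiable with probability at most $P^{|\bar J|-\kappa t}\le P^{-|\bar J|}$.

For (B), fix $y$ with linked support $J$ of size $t<K^j$. The coefficient vector contributed by $X\in J$ is uniform among vectors on $\{X\}\cup\Sigma(X)$ with sum zero. These contributions are independent and $J$ is linked. So the coefficient vector of $\lambda_y$ is uniform among vectors on $\bar J$ with sum zero.

It has fewer than $t$ nonzero entries with probability at most $2^{|\bar J|}P^{t-|\bar J|}$. There are at most $P^{\kappa t}$ choices of $y$ with support $J$. Lemma B.3 gives $|\bar J|\ge4\kappa t$. Hence (B) fails at $J$ with probability at most
$$2^{|\bar J|}P^{(\kappa+1)t-|\bar J|}\le2^{|\bar J|}P^{-|\bar J|/2}\le P^{-|\bar J|/4}.$$

The total failure probability is at most $2\sum_{t\ge1}b^Ld^{4t}P^{-(L+t)/8}\le2/3$. □

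**The test.** Fix such a choice. Let $\varphi(X;p)=1$ if $X\in W$, $p>0$ on $\Sigma(X)$, and some $z\in\mathbb Z^{\Sigma(X)}$ has $C_Xz\equiv a_X\pmod P$ and
$$|z_Y|<P,\qquad\Big|P\log\frac{p(Y)}{p(X)}-z_Y\Big|\le\frac14\qquad\text{for all }Y\in\Sigma(X).$$
Otherwise let $\varphi(X;p)=0$.

**Lemma B.5.** *This test is valid at level $\alpha$.*

*Proof.* Fix $p$, let $R$ be the set of rejected sequences in its support, and let $J\subseteq R$. For $\theta$ uniform on $[0,1)$, define $f_\theta(Y)=\lfloor P\log p(Y)+\theta\rfloor$ on $\bar J$.

For each $X\in J$, the fractional part of $P\log p(X)+\theta$ lies in $[1/4,3/4)$ with probability $1/2$. In that event $\nabla_Xf_\theta=z$, so $f_\theta\bmod P$ satisfies $X$. Some $\theta$ therefore satisfies at least half of $J$, and Lemma B.4(A) gives $|\bar J|\ge\kappa|J|/4$.

Every substitution mutant of a rejected $X$ has probability at least $p(X)/e$. Hence
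$$p(R)=\int_0^\infty\big|\{X\in R:p(X)>t\}\big|\,dt\le\frac4\kappa\int_0^\infty\big|\{Y:p(Y)>t/e\}\big|\,dt=\frac{4e}\kappa\le\alpha.\qquad\square$$

**Lemma B.6 (Local solutions).** *There are consistent distributions $\mu_U$ on $\mathbb F_P^U$, for $U\subseteq W$ with $|U|\le s$, such that $f\sim\mu_U$ satisfies $X$ whenever $\{X\}\cup\Sigma(X)\subseteq U$.*

*Proof.* Let $\mathcal Y(U)$ be the set of $y$ such that $|\operatorname{supp}y|\le s$ and $\lambda_y$ involves only variables in $U$. The sum of two members has support of size at most $2s<K^j$, by Eqn. 2. Lemma B.4(B) then shows that its support has size at most $|U|\le s$. So $\mathcal Y(U)$ is a vector space.

By the same lemma, $y\mapsto\lambda_y$ is injective on $\mathcal Y(U)$. The affine space
$$\mathcal A_U=\Big\{f\in\mathbb F_P^U:\ \lambda_y(f)=\sum_Xy_X^\top a_X\ \text{ for all }y\in\mathcal Y(U)\Big\}$$
is therefore nonempty. Let $\mu_U$ be uniform on it.

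For $U'\subseteq U$, the projection of $\mathcal A_U$ to $\mathbb F_P^{U'}$ is cut out by those of its equations that involve only variables in $U'$. These are indexed by $\mathcal Y(U')$, so the projection is $\mathcal A_{U'}$. Its fibers have equal size, which proves consistency. For the last claim, take $y$ supported on $\{X\}$. □

*Proof of Theorem 4.1.* Identify $\mathbb F_P$ with $\{0,\dots,P-1\}$. Let $w_f(X)=e^{f(X)/P}$ on $W$, and $w_f=0$ elsewhere. For $x=(X_1,\dots,X_m)\in W^m$, let $U_x=W\cap\bigcup_iB_r(X_i)$. By Eqn. 3, $|U_x|\le s$.

Draw $x\in W^m$ and $f\in\mathbb F_P^{U_x}$ with joint probability proportional to
$$\mu_{U_x}(f)\prod_{i=1}^mw_f(X_i).$$
Extend $f$ by zero, and let $p$ be the normalization of $w_f$. Property (A) is immediate. Property (B) follows from Lemma B.6, taking $z_Y=f(Y)-f(X)$.

For (C), define a function on $\mathbb F_P^W$ by
$$G_x(f)=F(X_{i_1},\dots,X_{i_n};w_f)\prod_{i=1}^mw_f(X_i).$$
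It depends only on $f|_{U_x}$. Since $F$ is a Stein statistic, $\sum_xG_x(f)=0$ for every $f$. Lemma B.2 gives $\sum_xE_{\mu_{U_x}}G_x=0$, which is (C) up to normalization. □

The proof uses the Stein identity only for models with support $\mathcal B^L$. It therefore also covers operators that require full support on sequences of a fixed length.

*Proof of Corollary 4.2.* If $F$ is a Stein statistic on one sequence, then $\langle F(X;p),F(X';p)\rangle$ is a Stein statistic on two. By Thm. 4.1(C) the cross terms vanish, so
$$E\|E_qF\|^2=\frac1{m^2}\sum_iE\|F(X_i;p)\|^2.$$
For the feature map in Eqn. 1, Thm. 4.1(A) gives $\|F(X_i;p)\|\le\chi(e)d$. This proves (A).

For (B), draw $n$ library indices uniformly. Given that they are distinct, the expected value of a certified test is at most $\beta$. A repeat has probability at most $n^2/(2m)$. □

### B.4. The Size of the Gap

The upper bound averages Lemma B.1 over weights that are concentrated near a sequence but change slowly under mutation.

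**Lemma B.7.** *For each integer $1\le\rho\le L$ there are distributions $\nu_X$, $X\in V$, each supported on sequences within $\rho$ edits of $X$, such that for all $Y\in V$,*
$$\sum_Z\max_{X\in N[Y]}\nu_X(Z)\le224\,bL/\rho.$$

*Proof.* Let $\delta=\rho/(4L)$. Define a distribution on $\{0,1,\dots\}$ by $\gamma(k)=\delta^k/(\zeta(k+1)^2)$, with normalizer $\zeta\in[1,2]$. Its mean is at most $\delta/2$. One of $i+1$ and $k-i+1$ is at least $(k+2)/2$, so
$$(\gamma*\gamma)(k)\le\frac{\delta^k}{\zeta^2}\cdot\frac{4}{(k+2)^2}\cdot\frac{\pi^2}{3}\le\frac{14\,\delta^k}{\zeta(k+2)^2}.\tag{4}$$

Mutate $X$ as follows, with all choices independent. Keep each letter with probability $1-\delta$. Otherwise replace it by a uniform element of $\mathcal B\cup\{\emptyset\}$. In each of the $|X|+1$ gaps, insert a uniform word whose length has law $\gamma$. Let $\pi_X$ be the law of the result, which may be longer than $L$.

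We claim that $\pi_X\le(28b/\delta)\,\pi_Y$ for adjacent $X$ and $Y$. There are three cases.

- If they differ by a substitution, the output laws of that letter differ by a factor of at most $(b+1)/\delta$.
- If $Y$ has an extra letter, then with probability at least $\delta/(2(b+1))$ that letter is erased and the next gap is empty. Given this event, the output has law $\pi_X$.
- If $X$ has an extra letter, compare the word produced by that letter and its two gaps with the word produced by the one corresponding gap of $Y$. A given word of length $k$ has probability $\gamma(k)b^{-k}$ in the latter. In the former, by Eqn. 4, it has probability at most
$$(\gamma*\gamma)(k)\,b^{-k}+(\gamma*\gamma)(k-1)\,b^{1-k}\le(14+14b/\delta)\,\gamma(k)b^{-k}.$$

This proves the claim.

The expected number of edits is at most $2L\delta=\rho/2$. Let $\nu_X$ be $\pi_X$ conditioned on lying within $\rho$ edits of $X$. Markov's inequality gives $\nu_X\le2\pi_X$. Thus $\max_{X\in N[Y]}\nu_X(Z)\le(56b/\delta)\pi_Y(Z)$, and we sum over $Z$. □

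*Proof of Theorem 4.3.* **Upper bound for $r\ge6$.** Let $\rho=\lfloor r/2\rfloor-1\ge r/4$ and $u_Z(X)=\nu_X(Z)$. Set
$$\alpha_Z=E_p[u_Z\varphi]\,/\,E_pu_Z^+,$$
with $\alpha_Z=0$ if the denominator vanishes. By Lemma B.1, $\alpha_Z\le\alpha$. Define
$$F(X;p)=\varphi(X;p)-\sum_Z\alpha_Z\,u_Z^+(X).$$
Since $\sum_Zu_Z=1$, we have $E_pF=0$.

Only sequences $Z$ within $\rho+1$ edits of $X$ contribute. Each $\alpha_Z$ depends only on likelihood ratios within $\rho+1$ edits of $Z$. So $F$ has radius $2\rho+2\le r$. Lemma B.7 gives $\varphi-F\le896\,b\alpha L/r$.

**Upper bound for $r\le5$.** Write $t_Y=p(Y)/p(X)$ for the mutants $Y$ of $X$. Lemma B.1 with $u=1_{\{X\}}$ gives $\varphi\le\alpha+\alpha\sum_Yt_Y$. Since also $\varphi\le1$, we have $\varphi\le\alpha+\sum_Y\min\{1,\alpha t_Y\}$. Let
$$F(X;p)=\sum_Y\big(\min\{1,\alpha t_Y\}-\min\{t_Y,\alpha\}\big).$$
After multiplication by $p(X)$, each summand is antisymmetric in $X$ and $Y$. So $F$ is a Stein statistic of radius 1, and $\varphi-F\le(1+3bL)\alpha\le20\,b\alpha L/r$. Level 1 is always certified by $F=0$.

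**Lower bound.** There are three ranges of $r$.

- If $r\le c\alpha L$, take expectations in $\varphi\le\beta+F$ under the law of Thm. 4.1. This gives $\beta\ge1$.
- If $c\alpha L<r<cL$, apply Thm. 4.1 at level $\alpha'=r/(cL)$ and multiply its test by $\alpha/\alpha'$. The result is valid at level $\alpha$, and any certified level is at least $\alpha/\alpha'=c\alpha L/r$.
- If $r\ge cL$, use the constant test $\varphi=\alpha$. □

### B.5. A Lower Bound on Likelihood Evaluations

**The test.** Use two letters to identify $\{0,1\}^L$ with a subset of $V$. Number the edges of this cube, and give the $i$th edge the value $\omega=2^{-L-i}$. An edge $XY$ is *matched* if both endpoints have positive probability and $|\log(p(Y)/p(X))|=\omega_{XY}$. Let $K=\lceil2/\alpha\rceil+1$. The test rejects $X$ if at least $K$ matched edges meet at $X$.

No nonempty signed sum of distinct powers of two vanishes, so the matched edges form a forest. Root each component. Every rejected sequence has at least $K-1$ children, each with at least half its probability. Every sequence has at most one parent. So the rejection probability is at most $2/(K-1)\le\alpha$.

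**Random trees.** Let $\mathbb T$ be the infinite $K$-regular tree, with root $o$. Let $\mathbb T_n(v)$ be the ball of radius $n$ about $v$, which has at most $2K^n$ vertices. Set
$$\ell=\lfloor L/(256K^{26})\rfloor,\qquad D=4\ell,\qquad\theta=4K\sqrt{D/L}\le K^{-12}/2.$$

Independently give each tree edge a uniform position in $\{1,\dots,L\}$ and a uniform orientation. Let $x(o)$ be uniform on the cube, and let $w_o=1$. Extend $x$ and $w$ to $\mathbb T$ as follows. Across an edge oriented from $u$ to $v$, the sequences $x(u)$ and $x(v)$ differ exactly at the assigned position, and $\log(w_v/w_u)=\omega_{x(u)x(v)}$. The joint law of $x$ and the ratios of $w$ is invariant under automorphisms of $\mathbb T$.

A finite nonempty set $A\subset\mathbb T$ defines weights on sequences by
$$w_A(X)=\sum_{v\in A:\ x(v)=X}w_v.$$

We need a bound on the probability $P_k$ that $k\le D$ random flips end at a prescribed point, maximized over that point. For this to happen, the distance to the point must stay at most $k$, and must decrease in at least $\lceil k/2\rceil$ steps. Hence $P_k\le2^k(k/L)^{\lceil k/2\rceil}$. Using $(k/L)^{\lceil k/2\rceil}\le(k/D)(D/L)^{k/2}$ and $k\le2^k$, we get $K^kP_k\le\theta^k/D$. So for $i\ge1$,
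$$\sum_{k=i}^DK^kP_k\le2\theta^i/D.\tag{5}$$

Let $F$ be a Stein statistic that costs $Q\le\ell^2$ evaluations. Define
$$g_v(A)=E\,F(x(v);w_A)\quad\text{for }v\in A,\qquad g_v(A)=0\quad\text{for }v\notin A.$$
Then $g_{\sigma v}(\sigma A)=g_v(A)$ for every automorphism $\sigma$. We first show that the algorithm cannot travel far in the tree.

**Lemma B.8.** *If $o\in A\subseteq\mathbb T_D(o)$, then $\|g_o(A)-g_o(A\cap\mathbb T_\ell(o))\|\le4K^{-7\ell}$.*

*Proof.* Count $x(o)$ as an extra first query. We may then answer queries with weights, from which the ratios follow. Run the algorithm on $A$ and on $A'=A\cap\mathbb T_\ell(o)$ with the same randomness. The runs agree unless the run on $A'$ queries $x(u)$ for some $u\in A\setminus A'$.

Fix such a $u$, at depth $t>\ell$. The *level* of $v\in\mathbb T_D(o)$ is the number of edges shared by the paths from $o$ to $v$ and from $o$ to $u$. A query *reaches* level $j$ if it equals $x(v)$ for some $v\in\mathbb T_D(o)$ of level $j$. Let $\mathcal F_j$ be generated by the algorithm's coins, by $x(o)$, and by the data on edges whose endpoints both have level at most $j$.

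If $x(u)$ is queried, then the highest level reached so far increases at some times $\tau_1<\dots<\tau_h$, through some values $0=j_0<j_1<\dots<j_h=t$. Fix these times and values.

Consider a fictitious run. Before time $\tau_1$, it answers queries using only the vertices of $A'$ of level 0. From time $\tau_i$ until just before $\tau_{i+1}$, it uses only those of level at most $j_i$. Extend the algorithm arbitrarily to inconsistent answers. If the real run has the fixed times and values, then by induction it coincides with the fictitious run.

The fictitious query at time $\tau_i$ is $\mathcal F_{j_{i-1}}$-measurable. The event that it reaches level $j_i$ belongs to $\mathcal F_{j_i}$. A vertex of level $j_i$ lies $k$ steps below the depth $j_{i-1}$ ancestor of $u$, for some $k$ with $j_i-j_{i-1}\le k\le D$. The positions on these $k$ edges are independent of $\mathcal F_{j_{i-1}}$. By Eqn. 5, the conditional probability of the event is at most $2\theta^{j_i-j_{i-1}}/D$.

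Multiply over $i$, then sum over the times and the at most $2^t$ sequences of values. Since $Q+1\le2\ell^2$,
$$\Pr[x(u)\text{ is queried}]\le(2\theta)^t\sum_h\binom{Q+1}{h}\Big(\frac2D\Big)^h\le K^{-12\ell}e^{\ell}\le K^{-11\ell}.$$
There are at most $2K^{4\ell}$ choices of $u$, and two outputs differ in norm by at most 2. □

**Lemma B.9.** *For large $L$, $\|g_o(\mathbb T_\ell(o))\|\le2\eta$, where $\eta=8K^{2\ell}\big(K^{-7\ell}+\ell2^{-L}\big)$.*

*Proof.* For any $A\subseteq\mathbb T$, define $\tilde g_v(A)=g_v(A\cap\mathbb T_\ell(v))$.

Suppose $A\subseteq\mathbb T_{2\ell}(o)$. The Stein identity for $w_A$ says that $\sum_{v\in A}w_vF(x(v);w_A)=0$. Each $v\in A$ has $|w_v-1|\le4\ell2^{-L}$ and $A\subseteq\mathbb T_D(v)$. Take expectations, and apply Lemma B.8 at each $v$ using invariance. This gives
$$\Big\|\sum_v\tilde g_v(A)\Big\|\le\eta.\tag{6}$$

We now repeat the argument of Appx. B.2 on the infinite tree. Order its vertices by independent uniform labels. Write $A_u$ for the set of vertices before $u$, and put
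$$\Delta(v,u)=\tilde g_v(A_u\cup\{u\})-\tilde g_v(A_u).$$
This vanishes unless $u\in\mathbb T_\ell(v)$. Telescoping gives $\sum_u\Delta(o,u)=g_o(\mathbb T_\ell(o))$.

The sum $\sum_v\Delta(v,o)$ is unchanged if $A_o$ is replaced by $A_o\cap\mathbb T_{2\ell}(o)$. By Eqn. 6 its norm is at most $2\eta$. Finally, some automorphism exchanges $o$ and $v$, so $E\Delta(o,v)=E\Delta(v,o)$. The two sums therefore have the same expectation. □

*Proof of Theorem 5.1.* Take $m=\lceil2^{L/8}\rceil$ independent copies of the construction, with $A=\mathbb T_\ell(o)$. Let $p$ be proportional to the sum of their weights, and let $q$ be the empirical distribution of their roots. For large $L$, all $w_v$ lie in $[1/2,2]$, and $K^\ell\le2^{L/8}$. So $p\ge(8mK^\ell)^{-1}\ge e^{-L}$ on its support.

Each vertex of one copy has a uniform image, independent of the other copies. Consider any algorithm that makes $O(L^2)$ queries when run on a single copy from its root. It meets another copy with probability $O(L^2mK^\ell2^{-L})$, which is exponentially small. Up to this error, we may evaluate both $F$ and $\varphi$ at each root using its own copy alone.

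A root is rejected unless it, or one of its $K$ tree neighbors, shares its image with another vertex. By Eqn. 5 this has probability at most $2(K+1)\theta/D=O(1/L)$. This proves (A).

The $m$ single-copy values of $F$ are independent, have norm at most 1, and have mean $g_o(\mathbb T_\ell(o))$. By Lemma B.9, their average has expected norm at most $2\eta+m^{-1/2}$. Both terms are exponentially small in $L$. Since $\ell=\Theta(L)$, this proves (B) for a small enough $c'$. □

### B.6. An Upper Bound on Likelihood Evaluations

*Proof of Proposition 5.3.* Let $\mathcal L$ be the generator of the process on the component of $\operatorname{supp}p$ that contains $X$. Let $h_0$ and $h$ be the densities, with respect to $p$, of $\delta_X$ and of the law of $X'$. By reversibility, $h-t\mathcal Lh=h_0$, and $h>0$ on the component. Set $\psi=\sqrt h$ there and $\psi=0$ elsewhere. Define
$$\mathcal E=\sum_{\{Y,Z\}\text{ adjacent}}\min\{p(Y),p(Z)\}\,\big(\psi(Y)-\psi(Z)\big)^2.$$

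Sum by parts on the component, and use $(a-a')(\log a-\log a')\ge4(\sqrt a-\sqrt{a'})^2$. This gives
$$4t\,\mathcal E\le-t\,E_p[\mathcal Lh\cdot\log h]=\log h(X)-E_p[h\log h]\le\log(1/p(X)).\tag{7}$$

Let $\Gamma(Y)$ be the maximum of $|\psi(Z)-\psi(Y)|$ over mutants $Z\succ Y$, or 0 if there are none. Each edge has one endpoint that comes first in the order, so $E_p\Gamma^2\le\mathcal E$.

Put $v=\max\{\psi-\Gamma,0\}$, and let $Z$ be a mutant of $Y$. If $Z\prec Y$, then $v(Z)\le\psi(Y)$. If $Z\succ Y$, then $v(Z)\le\psi(Z)\le\psi(Y)+\Gamma(Y)$. Thus $v^+\le\psi+\Gamma$.

Apply Lemma B.1 to $u=v^2$. With norms in $L^2(p)$, and using $\psi\le v+\Gamma$ and $\|\psi\|=1$,
$$\sqrt{E\varphi(X';p)}=\|\psi\sqrt\varphi\|\le\|v\sqrt\varphi\|+\|\Gamma\|\le\sqrt\alpha\,\|\psi+\Gamma\|+\|\Gamma\|\le\sqrt\alpha+2\sqrt{\mathcal E}.$$
Eqn. 7 completes the proof. □

*Proof of Theorem 5.2.* Set $t=36H/\epsilon^2$. The Metropolis chain with transition matrix $I+\mathcal L/(3bL)$ preserves $p$ and uses at most one evaluation per step. Start it at $X_0=X$. Let $N$ be an independent geometric variable on $\{0,1,\dots\}$ with mean $3bLt$.

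The transition matrix from $X_0$ to $X_N$ is $(I-t\mathcal L)^{-1}$, so $X_N$ has the law of $X'$ in Prop. 5.3. When $p(X)\ge e^{-H}$,
$$E\,\varphi(X_N;p)\le(\sqrt\alpha+\epsilon/6)^2\le\alpha+\epsilon/2.$$

Let $N_0=6bLt/\epsilon$, so that $\Pr[N>N_0]\le\epsilon/2$. Define
$$F(X;p)=E\Big[\big(\varphi(X;p)-\varphi(X_N;p)\big)\,1\{N\le N_0\}\Big].$$
The chain preserves $p$ and $N$ is independent of it, so $E_pF=0$. The algorithm draws $N$ first and returns 0 if $N>N_0$. Its output lies in $[-1,1]$, and it makes at most $N_0+6bL=O(bLH/\epsilon^3)$ evaluations. Finally, when $p(X)\ge e^{-H}$,
$$\varphi(X;p)-F(X;p)\le\Pr[N>N_0]+E\,\varphi(X_N;p)\le\alpha+\epsilon.\qquad\square$$
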